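# Reference curves after dimension-reduction: strong consistency without smoothness in the covariate

Claude

*Autonomous unpublished manuscript*

Reference curves for a multidimensional covariate can be estimated by smoothing along a direction found by Sliced Inverse Regression (SIR). We prove the consistency of this procedure without any continuity in the covariate. The setting is a single-index model of fixed dimension under the linearity condition, with independent observations, four moments, a non-degenerate SIR matrix and a symmetric, unimodal, Lipschitz kernel with light tails. For non-increasing bandwidths $h_n\to0$, the estimated conditional distribution converges almost surely, at almost every point, for every such law if $\sum n^{-3/2}h_n^{-1}<\infty$. If the index has a density, $\liminf nh_n^2>0$ suffices. For regular bandwidth sequences the second condition is necessary, and so is the first for the Epanechnikov kernel. Neither is needed when the direction is known. The integrated error tends to zero almost surely as soon as $h_n\to0$ and $nh_n\to\infty$.

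Key Words: Conditional quantiles, kernel estimation, Nikodym set, reference curves, Sliced Inverse Regression (SIR), strong consistency.

## 1 Introduction

Reference curves describe the values that a measurement $Y\in\mathbb R$ usually takes among subjects sharing a covariate value $X=x\in\mathbb R^p$. Let $F(y|x)=P(Y\le y\mid X=x)$, and let $q_\alpha(x)$ be the quantile of order $\alpha$ of $F(\cdot|x)$. For $\alpha>1/2$, the curves are the end points of $[q_{1-\alpha}(x),q_\alpha(x)]$.

To avoid smoothing in $\mathbb R^p$, Gannoun, Girard, Guinot and Saracco (2004) estimate a direction $b$ by the SIR method of Li (1991) and apply a kernel estimator to the estimated index. Their Theorems 1 and 2 state convergence in probability, at a fixed $x$, of the resulting distribution function and quantiles. They assume that $X$ has a continuous density, that $F$ is continuous in each argument, and that $nh_n/\ln n\to\infty$.

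Later work gives rates and limit laws for smoothers with an estimated index, under smoothness conditions. See Hall and Yao (2005), Mammen, Rothe and Schienle (2012), Lanteri, Maggioni and Vigogna (2022) and, for Gaussian covariates of growing dimension, Sawaya, Uematsu and Imaizumi (2024). Biau and Mas (2012) treat estimated principal components. The closest results that we know are those of Forzani, Rodriguez and Sued (2023), who obtain convergence in probability in two settings. Their pointwise theorem requires the density of the index and the regression function to be smooth, and for a single index it involves the condition $nh_n^2\to\infty$. Their uniform theorem requires these functions to be jointly continuous in the index and the direction.

When the direction is known, no such regularity is needed. If $h_n\to0$ and $nh_n/\ln n\to\infty$, the kernel estimator with a bounded response converges almost surely at almost every point, for every law (Devroye (1981), Greblicki, Krzyżak and Pawlak (1984)). For the integrated error, $nh_n\to\infty$ is enough (Devroye and Krzyżak (1989)).

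We determine how much of this theory survives when the direction is estimated from the same sample. The integrated result survives entirely. The pointwise result needs a larger bandwidth, and the threshold depends on whether the index has a density. Below the thresholds, there are laws for which the estimator diverges almost surely at most points, although the SIR direction is root-$n$ consistent.

Section 2 gives the model and Section 3 the estimator. Section 4 contains the convergence theorems, and Section 5 shows in what sense their bandwidth conditions are sharp. The proofs are in the Appendix.

## 2 Dimension-reduction context

### 2.1 Single-index model

The dimension $p\ge2$ is fixed. Let $\mu$ be the law of $X$ and $\Sigma$ its variance matrix, assumed positive-definite. Throughout,
$$Y\perp X\mid b^TX,\qquad b^T\Sigma b=1.$$
Thus $F(y|x)=G(y|b^Tx)$, where $G$ is the conditional distribution function of $Y$ given $b^TX$. We use the linearity condition of Li (1991):

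**(LC)** $E(X\mid b^TX)$ is an affine function of $b^TX$.

### 2.2 Sliced Inverse Regression

Let $\mathcal S_1,\dots,\mathcal S_H$ be a fixed partition of $\mathbb R$ into slices. Put $p_l=P(Y\in\mathcal S_l)$, $m_l=E(X\mid Y\in\mathcal S_l)-EX$ and $M=\sum_lp_lm_lm_l^T$. Under (LC), each $m_l$ is a multiple of $\Sigma b$. If $M\ne0$, the largest eigenvalue of $\Sigma^{-1}M$ is therefore simple, with eigenvector $b$.

## 3 Estimation procedure

We study the estimator of Gannoun et al. (2004) unchanged. Both steps use the whole sample $(X_i,Y_i)$, $i\le n$.

### 3.1 SIR step

Let $\widehat\Sigma$ and $\widehat M$ be the empirical versions of $\Sigma$ and $M$. The vector $\hat b$ is a leading eigenvector of $\widehat\Sigma^{-1}\widehat M$, normalized by $\hat b^T\widehat\Sigma\hat b=1$.

### 3.2 Conditional quantile step

Given a kernel $K$ and a bandwidth $h_n$, set
$$F_n(y|\hat b^Tx)=\frac{\sum_{i=1}^nK\{\hat b^T(X_i-x)/h_n\}\,\mathbb I_{\{Y_i\le y\}}}{\sum_{i=1}^nK\{\hat b^T(X_i-x)/h_n\}},$$
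$$q_{n,\alpha}(\hat b^Tx)=\inf\{y:F_n(y|\hat b^Tx)\ge\alpha\}.$$
If $\widehat\Sigma$ is singular or the denominator vanishes, $F_n$ is any fixed distribution function. The error at $x$ is
$$e_n(x)=\sup_{y\in\mathbb R}|F_n(y|\hat b^Tx)-F(y|x)|.$$

## 4 Asymptotic properties

**Assumptions**

**(A1)** The $(X_i,Y_i)$ are independent copies of $(X,Y)$, and $E|X|^4<\infty$.

**(A2)** $K$ is an even Lipschitz probability density, non-increasing on $[0,\infty)$, and $K(u)+|K'(u)|\le C(1+|u|)^{-3}$ almost everywhere.

**(A3)** $h_n\to0$ and $nh_n/\ln n\to\infty$.

**(A4)** The $p_l$ are positive and $M\ne0$.

**(A5)** $F(\cdot|x)$ is continuous for $\mu$-almost every $x$.

**(A6)** $F(\cdot|x)$ has a unique quantile of order $\alpha$ for $\mu$-almost every $x$.

**Comments on the Assumptions.** No regularity of $x\mapsto F(y|x)$ is required, and $\mu$ may be singular. Assumption (A5) serves only to make the convergence uniform in $y$. Without it, the proofs give convergence in the Lévy distance. Assumption (A4) says that SIR identifies $b$.

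Two assumptions are narrower than those listed by Gannoun et al. (2004). Our (A2) covers the Gaussian kernel that they use, and the Epanechnikov kernel, but not the uniform kernel. Our (A1) is the independent sampling of their Section 3, whereas their Section 4 asks only for strict stationarity. Stationarity alone cannot suffice, since it allows all observations to be equal.

**Theorem 1** *Assume (LC) and (A1)-(A5). If $h_n$ is non-increasing and*
$$\sum_{n\ge1}\frac1{n^{3/2}h_n}<\infty,\tag{1}$$
*then $e_n(x)\to0$ almost surely, for $\mu$-almost every $x$.*

Smaller bandwidths are allowed when there is a density.

**Theorem 2** *Assume (LC) and (A1)-(A5).*

*(i) If $b^TX$ has a density and*
$$\liminf_{n\to\infty}nh_n^2>0,\tag{2}$$
*then $e_n(x)\to0$ almost surely, for $\mu$-almost every $x$.*

*(ii) If $X$ has a density, then $e_n(x)\to0$ in probability, for $\mu$-almost every $x$.*

*(iii) Fix $x$. Suppose that $X$ has a continuous density, not identically zero on $\{x':b^Tx'=b^Tx\}$, that $F(\cdot|x)$ is continuous, and that each $G(y|\cdot)$ is continuous at $b^Tx$. Then $e_n(x)\to0$ almost surely.*

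Part (ii) keeps the bandwidths and the mode of convergence of Gannoun et al. (2004) and removes their continuity conditions in the covariate. Part (iii) keeps those conditions and gives almost sure convergence. Part (i) includes $h_n=n^{-1/2}$. At that bandwidth, the law of the iterated logarithm shows that the error on the direction is in general not $O(h_n)$ almost surely.

**Theorem 3** *Assume (LC), (A1), (A2), (A4) and (A5), where two moments suffice in (A1). Let $h_n$ be any bandwidth, possibly depending on the data, such that $h_n\to0$ and $nh_n\to\infty$ almost surely. Then $\int e_n\,d\mu\to0$ almost surely.*

**Corollary** *Add (A6), required at the given $x$ in the case of Theorem 2(iii). Then Theorems 1 and 2 hold with $|q_{n,\alpha}(\hat b^Tx)-q_\alpha(x)|$ in place of $e_n(x)$. Under the conditions of Theorem 3, this difference almost surely tends to zero in $\mu$-measure.*

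**Remark.** Theorems 1 and 2(i) also hold for any data-driven bandwidth that tends to zero almost surely and is bounded below by a sequence $h_n$ satisfying their conditions.

## 5 Sharpness of the bandwidth conditions

Call a bandwidth sequence *regular* if it satisfies (A3), $h_n$ is non-increasing and $nh_n$ is non-decreasing.

**Theorem 4** *Let $K$ satisfy (A2), let $h_n$ be regular, and let $0<\varepsilon\le1/2$. Suppose that either*

*(i) condition (2) fails; or*

*(ii) condition (1) fails, $K$ vanishes outside $[-1,1]$, and $K(u)\ge c(1-|u|)$ for some $c>0$.*

*Then there is a law of $(X,Y)$ with bounded support and $p=2$, satisfying the model, (LC) and (A4)-(A6) with two slices, for which the following holds under (A1). For every $x$ in a set of $\mu$-measure at least $1-\varepsilon$, almost surely,*
$$\limsup_n e_n(x)=1\quad\text{and}\quad\limsup_n|q_{n,\alpha}(\hat b^Tx)-q_\alpha(x)|\ge1\ \text{ for all }\alpha\in(0,1).$$
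*In case (i), $X$ can be taken uniform on a planar set of positive area.*

For example, take the Epanechnikov kernel and $h_n=n^{-1/2}(\ln n)^\gamma$ for large $n$. Almost sure convergence at almost every point holds for all laws satisfying our assumptions if and only if $\gamma>1$. It holds for all those with a density if and only if $\gamma\ge0$. With the true direction it holds for every $\gamma$. We do not claim that (1) is necessary for the Gaussian kernel.

## APPENDIX

### Notation and preliminary results

The estimator is invariant under affine changes of $X$. We may thus write $X=(V,W)$ and $x=(v,w)$, where $V=b^TX$ and $W\in\mathbb R^{p-1}$ is uncorrelated with $V$. Let $\nu$ be the law of $V$. Constants $c,C>0$ may depend on $K$, on the law, and on $x$ once it is fixed.

Let $\xi$ collect $XX^T$ and the variables $\mathbb I_{\{Y\in\mathcal S_l\}}$ and $X\mathbb I_{\{Y\in\mathcal S_l\}}$. The sign of $\hat b$ is irrelevant, since $K$ is even. As the leading eigenvalue is simple, we can take $\hat b$ to be a smooth function of the sample mean $\bar\xi_n$ near $E\xi$. Hence, almost surely for large $n$,
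$$\hat b=s_n(1,\theta_n),\qquad |s_n-1|+|\theta_n|\le C|\bar\xi_n-E\xi|\to0.\tag{3}$$

Put $\hat h_n=h_n/s_n$. For a Borel set $J$, define
$$k_{\theta,h}(x,x')=K\Big(\frac{v'-v+\theta^T(w'-w)}h\Big),\qquad D^J(\theta,h)=E\big[k_{\theta,h}(x,X)\mathbb I_{\{Y\in J\}}\big].$$
Let $D_n^J$ be the corresponding sample mean, and omit $J$ when $J=\mathbb R$. Random arguments are substituted in $D^J$ after the expectation is taken. For $J=(-\infty,y]$, the estimator $F_n(y|\hat b^Tx)$ equals $D_n^J/D_n$ at $(\theta_n,\hat h_n)$.

Let $Q(u)=(1+|u|)^{-2}$ and $Q_a(u)=Q(u/a)/a$. Then
$$Q(u+a)\le(1+|a|)^2Q(u).\tag{4}$$
We write $\varphi^*$ for the Hardy-Littlewood maximal function of $\varphi\ge0$ on $\mathbb R$. It satisfies $Q_a*\varphi\le C\varphi^*$ and $\mathrm{Leb}\{\varphi^*>t\}\le C\|\varphi\|_1/t$ (Stein (1970)).

We also use three classical facts about an arbitrary probability $\sigma$ on $\mathbb R$ (Devroye (1981), Devroye and Krzyżak (1989)). First, the Lebesgue differentiation theorem holds for $\sigma$ with centered intervals. Second, for $\sigma$-almost every $v$,
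$$\liminf_{r\to0}\sigma([v-r,v+r])/r>0.\tag{5}$$
Third, uniformly in $\sigma$, $z$ and $h$,
$$\int\frac{Q\{(z-u)/h\}}{\int K\{(u'-u)/h\}\,\sigma(du')}\,\sigma(du)\le C.\tag{6}$$
To see (6), choose $r_0$ with $K(r_0)>0$ and cut $\mathbb R$ into intervals $I$ of length $r_0h$. For $u\in I$ the denominator is at least $K(r_0)\sigma(I)$, and the suprema of the numerator over these intervals have a bounded sum.

**Lemma 1** *Fix $x$ and $J$, and let $\mathcal A_n=\{|\theta|\le1,\ 1/n\le h\le1\}$. Almost surely, for large $n$ and uniformly on $\mathcal A_n$,*
$$|D_n^J-D^J|\le C\big\{(D^J\ln n/n)^{1/2}+\ln n/n\big\}.$$

*Proof.* The summands are bounded by $K(0)$ and have variance at most $K(0)D^J$. Bernstein's inequality and the Borel-Cantelli lemma give the bound on a net of mesh $n^{-5}$ with $O(n^{5p})$ points. On $\mathcal A_n$, $k_{\theta,h}(x,x')$ is Lipschitz in $(\theta,h)$ with constant $Cn^2|x'-x|$. By the strong law, moving to the nearest point of the net changes $D_n^J$ and $D^J$ by $O(n^{-3})$. ∎

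By Lemma 1, (A3), (A5) and Pólya's theorem, $e_n(x)\to0$ almost surely as soon as, almost surely,
$$\liminf_n\frac{D(\theta_n,\hat h_n)}{\hat h_n}>0,\qquad\frac{D^{(-\infty,y]}(\theta_n,\hat h_n)}{D(\theta_n,\hat h_n)}\to G(y|v)\quad(y\in\mathbb Q).\tag{7}$$
The same reduction applies to convergence in probability.

**Lemma 2** *(i) There are random variables $U(N)$, with $\sup_NEU(N)^r<\infty$ for every $r\ge1$, such that almost surely, for large $N$,*
$$\sup_{n\ge N}|\theta_n|\le U(N)/\sqrt N.$$

*(ii) If $X$ has a density and the Borel sets $E_n\subset\mathbb R^{p-1}$ satisfy $\mathrm{Leb}(E_n)\to0$, then $P(\sqrt n\,\theta_n\in E_n)\to0$.*

*Proof.* (i) The vectors $\tilde\xi_i=\xi_i-E\xi$ are square integrable. Put
$$Z_j=2^{-j}\max_{n\le4^j}\Big|\sum_{i\le n}\tilde\xi_i\,\mathbb I_{\{|\tilde\xi_i|\le2^j\}}\Big|.$$
After division by $2^j$, the partial sums have means bounded by $E|\tilde\xi|^2$. The centered summands are then bounded by 2, and their variances sum to at most $E|\tilde\xi|^2$. The Doob and Rosenthal inequalities give $\sup_jEZ_j^r<\infty$.

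Since $\sum_j4^jP(|\tilde\xi|>2^j)<\infty$, the truncation almost surely has no effect for large $j$. By (3), $|\theta_n|\le C2^{-j}Z_j$ for $4^{j-1}<n\le4^j$ and $j$ large. Take $U(N)=C\sqrt N\sum_{4^j\ge N}2^{-j}Z_j$ and apply Minkowski's inequality.

(ii) We use Prokhorov's theorem: for independent, identically distributed, square integrable vectors, the central limit theorem holds in total variation if some partial sum has a density. See Bally and Caramellino (2016) for the multivariate version.

Condition on the slice labels. The slice proportions $\hat p_l$ converge to $p_l$ almost surely. Let $\hat\zeta$ collect the within-slice sample means of $(X,XX^T)$, and let $\zeta$ be their population value. The polynomial map
$$(x_1,\dots,x_{p+1})\mapsto\Big(\sum x_i,\sum x_ix_i^T\Big)$$
has an image with non-empty interior in the product of $\mathbb R^p$ and the symmetric matrices. It therefore has full rank almost everywhere and preserves absolute continuity. Since $X$ has a density within each slice, $\sqrt n(\hat\zeta-\zeta)$ converges in total variation to a non-degenerate normal vector.

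Write $\theta_n=\Phi((\hat p_l),\hat\zeta)$, with $\Phi$ smooth. Replacing $(V,W)$ by $(V-t^TW,W)$ gives a smooth family $\zeta(t)$ with $\Phi((p_l),\zeta(t))=t$. Thus $\partial_\zeta\Phi$ is onto at the population value. Choose a linear map $A$ such that $(\partial_\zeta\Phi,A)$ is invertible there. The derivatives of the maps
$$z\mapsto\big(\sqrt n\,\Phi((\hat p_l),\zeta+z/\sqrt n),\,Az\big)$$
converge to this invertible map, uniformly on any fixed ball. For large $n$, these maps are injective on the ball, with Jacobian bounded away from zero. The points of the ball whose first image component lies in $E_n$ therefore form a set of measure $O(\mathrm{Leb}(E_n))$. Letting the ball grow shows that the conditional probability tends to zero. Dominated convergence removes the conditioning. ∎

Finally, for $k\ge1$ put
$$N_k=\min\{n:h_n\le4^{-k}\},\qquad\eta_k=4^k/\sqrt{N_k},\qquad\Gamma_k=[4^{-k-2},4^{-k+1}].$$
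Condition (2) implies that $\eta_k$ is bounded. For non-increasing $h_n$,
$$\sum_k\eta_k\asymp\sum_k4^k\sum_{n\ge N_k}n^{-3/2}=\sum_nn^{-3/2}\sum_{k:\,4^k\le1/h_n}4^k,$$
so (1) is equivalent to $\sum\eta_k<\infty$.

Define $k(n)$ by $4^{-k(n)-1}<h_n\le4^{-k(n)}$. Then $k(n)\to\infty$ and $n\ge N_{k(n)}$. Almost surely, for large $n$ and $k=k(n)$,
$$\hat h_n\in\Gamma_k,\qquad4^k|\theta_n|\le\eta_kU(N_k).\tag{8}$$
These facts persist if the estimator and $k(n)$ use a random bandwidth that is at least $h_n$ and tends to zero. The proofs of Theorems 1 and 2(i) therefore also establish the Remark.

### Proof of Theorem 1

Let $J=(-\infty,y]$ with $y$ rational. Consider first $\theta=0$. By (5), $D(0,h)\ge ch$ for small $h$, at $\nu$-almost every $v$. Since $K$ is a mixture of indicators of centered intervals,
$$|D^J(0,h)-G(y|v)D(0,h)|\le\omega(\delta)D(0,h)+K(\delta/h).$$
Here $\omega(\delta)$ is the supremum of the $\nu$-averages of $|G(y|\cdot)-G(y|v)|$ over intervals centered at $v$ of radius at most $\delta$. It tends to zero with $\delta$ for $\nu$-almost every $v$, and $K(\delta/h)=O(h^3)$. Hence
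$$D^J(0,h)/D(0,h)\to G(y|v)\qquad(h\to0).\tag{9}$$

We now tilt the direction. By (A2) and (4),
$$|K(u+a)-K(u)|\le C|a|(1+|a|)^2Q(u).$$
Also, $D(0,h)$ is non-decreasing in $h$. For $h\in\Gamma_k$, $4^k|\theta|\le1$ and any $J$, it follows that
$$\frac{|D^J(\theta,h)-D^J(0,h)|}{D(0,h)}\le C(1+|w|)^3\,4^k|\theta|\,R_k(v),\tag{10}$$
where
$$R_k(v)=\frac{E[(1+|W|)^3Q\{4^k(V-v)\}]}{D(0,4^{-k-2})}.$$

By (6) and Fubini's theorem, $\int R_k\,d\nu\le CE(1+|W|)^3$. Since $\sum\eta_k<\infty$, we have $\sum_k\eta_k(1+R_k(v))<\infty$ for $\nu$-almost every $v$. For such $v$, Lemma 2(i) gives
$$\sum_k\eta_kU(N_k)(1+R_k(v))<\infty\quad\text{almost surely}.$$
The terms of this series tend to zero. By (8), inequality (10) eventually applies at $(\theta_n,\hat h_n)$, and its right-hand side tends to zero. Together with (9) and $D(0,h)\ge ch$, this proves (7). ∎

### Proof of Theorem 2

For part (i), we show that a tilt of $\lambda$ bandwidths matters on at most polynomially many scales in $\lambda$. Counting scales by a square function is an idea from the theory of jump inequalities (Jones, Kaufman, Rosenblatt and Wierdl (1998)).

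Fix $J$. Let $Z=(1,W)\in\mathbb R^p$ and $m(dv',dz)=P(V\in dv',Z\in dz,Y\in J)$. For $\tau\in\mathbb R^p$, put
$$\Delta_m(v;\tau,h)=\frac1h\int\Big[K\Big(\frac{v'-v}h+\tau^Tz\Big)-K\Big(\frac{v'-v}h\Big)\Big]m(dv',dz).$$

**Lemma 3** *Suppose that $V$ has a density. For Lebesgue-almost every $v$ and every $\epsilon>0$, there is a constant $C$ such that, for all $\lambda\ge1$,*
$$\#\Big\{k:\sup_{|\tau|\le\lambda,\ h\in\Gamma_k}|\Delta_m(v;\tau,h)|>\epsilon\Big\}\le C\lambda^{4p+6}.$$

*Proof.* For $r=1,3$, let $g_r\in L^1(\mathbb R)$ be the density of $\int|z|^rm(\cdot,dz)$. Note that $|z|\ge1$.

*Step 1.* Suppose first that $g_1\in L^2$. Let $\varphi_s$ be the density of $\int(e^{-is\tau^Tz}-1)\,m(\cdot,dz)$, so that $|\varphi_s|\le|s||\tau|g_1$. The Fourier transform of $\Delta_m$ in $v$, at frequency $t$, is $\widehat K(ht)\widehat{\varphi_{ht}}(t)$. Apply Plancherel's identity, substitute $s=ht$ for $h$, and apply the identity again at fixed $s$. This gives
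$$\int_0^\infty\!\!\int\Delta_m^2\,dv\,\frac{dh}h\le\int|\widehat K(s)|^2\|\varphi_s\|_2^2\,\frac{ds}{|s|}\le C|\tau|^2\|g_1\|_2^2,\tag{11}$$
because $K$ and $K'$ are square integrable.

*Step 2.* In general, take the Calderón-Zygmund decomposition of $g_1$ at height $\Lambda$ (Stein (1970)). It provides disjoint intervals $I$, of total length at most $\|g_1\|_1/\Lambda$, on which $g_1$ has average at most $2\Lambda$ and outside which $g_1\le\Lambda$ almost everywhere.

On each $I\times\mathbb R^p$, replace $m$ by the product of the uniform law on $I$ and $m(I,dz)$. Call the new measure $m'$. Its function $g_1$ is integrable and bounded by $2\Lambda$, so (11) applies to $m'$.

Let $E_\Lambda$ be the complement of the union of the tripled intervals $3I$. Bounding the oscillation of the integrand on each $I$ gives
$$|\Delta_m-\Delta_{m'}|\le\sum_I\int m(I,dz)\int_I\frac1{h^2}\Big\{\Big|K'\Big(\frac{t-v}h+\tau^Tz\Big)\Big|+\Big|K'\Big(\frac{t-v}h\Big)\Big|\Big\}dt.$$
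For $d\ne0$, the substitution $u=|d|/h$ shows that
$$\int_0^\infty h^{-3}|K'(d/h+a)|\,dh\le C(1+|a|)/d^2.$$
Moreover, $\int_I\int_{v\notin3I}(t-v)^{-2}dv\,dt\le2$. Therefore
$$\int_{E_\Lambda}\int_0^\infty|\Delta_m-\Delta_{m'}|\,\frac{dh}h\,dv\le C(1+|\tau|)\|g_1\|_1.$$

Since $\min(\Delta_m^2,1)\le2\Delta_{m'}^2+2|\Delta_m-\Delta_{m'}|$, the same integral of $\min(\Delta_m^2,1)$ is at most $C_\Lambda(1+|\tau|)^2$. Integrate this bound against $(1+|\tau|)^{-p-3}d\tau$. The complement of $E_\Lambda$ has measure tending to zero as $\Lambda\to\infty$. So, for almost every $v$,
$$\int_{\mathbb R^p}\int_0^\infty\frac{\min\{\Delta_m(v;\tau,h)^2,1\}}{(1+|\tau|)^{p+3}}\,\frac{dh}h\,d\tau<\infty.\tag{12}$$

*Step 3.* Fix $v$ satisfying (12) and $g_3^*(v)<\infty$. For $|\tau|\le2\lambda$, (A2) and (4) bound the derivatives of $h^{-1}K\{(v'-v)/h+\tau^Tz\}$ in $(\tau,\ln h)$ by $C\lambda^3|z|^3Q_h(v'-v)$. On this region, $\Delta_m$ is thus Lipschitz in $(\tau,\ln h)$ with constant $C\lambda^3g_3^*(v)$.

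Each $k$ counted in the lemma then yields a ball in $\mathbb R^{p+1}$, of radius $c\lambda^{-3}\le1$, on which $|\Delta_m|>\epsilon/2$. This ball contributes at least $c\lambda^{-3(p+1)-(p+3)}$ to (12). The balls attached to different $k$ have bounded overlap, which proves the lemma. ∎

*Part (i).* Let $g$ be the density of $V$, and put $g^J(v)=g(v)P(Y\in J\mid V=v)$. Since $g>0$ $\nu$-almost everywhere, (7) follows if
$$\hat h_n^{-1}D^J(\theta_n,\hat h_n)\to g^J(v)\tag{13}$$
for $J=\mathbb R$ and for $J=(-\infty,y]$, $y\in\mathbb Q$.

At Lebesgue points of $g^J$, we have $h^{-1}D^J(0,h)\to g^J(v)$. The remaining term in (13) is $\Delta_m(v;\tau_n,\hat h_n)$, where $\tau_n=(-\theta_n^Tw,\theta_n)/\hat h_n$. By (8) and the boundedness of $\eta_k$, eventually $|\tau_n|\le CU(N_{k(n)})$.

Fix $v$ as in Lemma 3 and $\epsilon>0$. Let $\lambda_k\in[1,\infty]$ be the infimum of the $\lambda\ge1$ for which $k$ is counted there. The lemma gives $\sum_k\lambda_k^{-4p-7}<\infty$. By Lemma 2(i) and Markov's inequality,
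$$\sum_kP\{1+CU(N_k)\ge\lambda_k\}<\infty.$$
Thus $|\Delta_m(v;\tau_n,\hat h_n)|\le\epsilon$ for large $n$, almost surely. This proves (13).

*Part (ii).* Let $f$ be the density of $X$, and put $f^J(v,w)=f(v,w)P(Y\in J\mid V=v)$. Define
$$r_n(t)=\sup_{h_n/2\le h\le2h_n}|h^{-1}D^J(t/\sqrt n,h)-g^J(v)|.$$
We show that $\int_{|t|\le R}r_n(t)\,dt\to0$ for every $R\ge1$ and almost every $x$. Since $\sqrt n\,\theta_n$ is tight, Lemma 2(ii) applied to $\{|t|\le R:r_n(t)>\epsilon\}$ will then give (13) in probability.

As $K$ integrates to one,
$$r_n(t)\le C\iint Q_{h_n}\Big(v'-v+\frac{t^T(w'-w)}{\sqrt n}\Big)|f^J(v',w')-f^J(v,w')|\,dv'dw'.$$
For $j\in\mathbb Z$, let $A_j=\{w':2^{j-1}<|w'-w|\le2^j\}$ and $a_{nj}=h_n+2^j/\sqrt n$.

For $w'\in A_j$, the integral of the factor $Q_{h_n}$ over $|t|\le R$ is at most $C_RQ_{a_{nj}}(v'-v)$. Indeed, it is always at most $C_R\min(1/h_n,\sqrt n\,2^{-j})$, and it is at most $C_Rh_n/(v'-v)^2$ when $|v'-v|\ge2Ra_{nj}$. Hence
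$$\int_{|t|\le R}r_n(t)\,dt\le C_R\sum_j\int Q_{a_{nj}}(v'-v)\int_{A_j}|f^J(v',w')-f^J(v,w')|\,dw'dv'.\tag{14}$$

Almost every $v$ is a Lebesgue point of the Bochner integrable map $v'\mapsto f^J(v',\cdot)\in L^1(\mathbb R^{p-1})$. At such a point, each term of (14) tends to zero. The $j$th term is also bounded by $C\{\phi_j^*(v)+\phi_j(v)\}$, where $\phi_j(v')=\int_{A_j}f(v',w')\,dw'$. We have $\sum_j\phi_j(v)=g(v)<\infty$.

It remains to sum the $\phi_j^*(v)$, which depend on $w$ through $A_j$. For any ball $B$,
$$\int_B\|\phi_j\|_1\,dw=E\,\mathrm{Leb}\{w\in B:2^{j-1}<|W-w|\le2^j\}\le C_B2^{-|j|}.$$
This follows from a volume bound for $j\le0$ and from Markov's inequality for $j>0$. By the maximal inequality, the set of $(v,w)\in\mathbb R\times B$ where $\phi_j^*(v)>2^{-|j|/2}$ has measure at most $C_B2^{-|j|/2}$. The Borel-Cantelli lemma gives $\sum_j\phi_j^*(v)<\infty$ for almost every $(v,w)$. Dominated convergence now applies to (14).

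*Part (iii).* The density is bounded below near some point $(v,w_0)$, so $D(\theta,h)\ge ch$ for small $\theta$ and $h$. For $J=(-\infty,y]$ and $\delta>0$,
$$|D^J-G(y|v)D|\le D\sup_{|v'-v|\le\delta}|G(y|v')-G(y|v)|+K\Big(\frac\delta{2h}\Big)+K(0)P\Big(|\theta||W-w|>\frac\delta2\Big).$$
The last two terms are $O(h^3+|\theta|^4)$. By (3) and the law of the iterated logarithm, $|\theta_n|^4=o(1/n)=o(h_n)$ almost surely. Letting $n\to\infty$ and then $\delta\to0$ gives (7). ∎

### Proof of Theorem 3

We make the argument of Devroye and Krzyżak (1989) uniform in the direction and the bandwidth. Relation (3) needs only two moments. Fix $J=(-\infty,y]$ and regard $D^J$ and $D$ as functions of $x$. We apply (6) to the law of $V+\theta^TW$.

*Bias.* The weight $k_{\theta,h}(x,x')/D(x)$ has $\mu$-integral one in $x'$ and at most $C$ in $x$. Choose an $\ell$-Lipschitz function within $\epsilon$ of $G(y|\cdot)$ in $L^1(\nu)$. We have $|u|K(u)\le CQ(u)$ and
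$$|v'-v|\le|v'-v+\theta^T(w'-w)|+|\theta|(|w|+|w'|).$$
It follows that
$$\int|D^J/D-G(y|v)|\,d\mu\le C\epsilon+C\ell\,(h+|\theta|E|W|).$$
So the left-hand side tends to zero as $(\theta,h)\to0$.

*Fluctuation.* Put
$$\Psi_n^J(\theta,h)=\int\frac{|D_n^J-D^J|}{\max(D,1/n)}\,d\mu,$$
and define $\Psi_n$ likewise for $J=\mathbb R$. By (6), changing one observation changes $\Psi_n^J$ by at most $C/n$. McDiarmid's inequality gives
$$P(|\Psi_n^J-E\Psi_n^J|>\epsilon)\le2e^{-cn\epsilon^2}.$$
On $\mathcal A_n$, $\Psi_n^J$ is Lipschitz with constant $Cn^4(E|X|+n^{-1}\sum|X_i|)$. The net of Lemma 1 therefore yields $\sup_{\mathcal A_n}|\Psi_n^J-E\Psi_n^J|\to0$ almost surely.

The partition used for (6) has at most $CR/h$ intervals meeting $[-R,R]$ when $R\ge1$. Hence, uniformly on $\mathcal A_n$,
$$\mu\{D<th\}\le\beta(t):=\inf_{R\ge1}\{P(|V|+|W|>R)+CRt\},$$
and $\beta(t)\to0$ as $t\to0$. Also, $E|D_n^J-D^J|\le\min\{2D,C\sqrt{D/n}\}$. Taking $t=(nh)^{-1/2}$ gives
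$$E\Psi_n^J+\mu\{D<1/n\}\le3\beta\{(nh)^{-1/2}\}+C(nh)^{-1/4}.$$

*Conclusion.* Since $0\le F_n\le1$ and $F_nD_n=D_n^J$, we have, at $(\theta_n,\hat h_n)$,
$$\int|F_n-D^J/D|\,d\mu\le\Psi_n^J+\Psi_n+\mu\{D<1/n\}\to0\quad\text{almost surely}.$$
Thus, almost surely, $F_n(y|\hat b^Tx)\to F(y|x)$ in $\mu$-measure for all rational $y$. Every subsequence has a further subsequence along which these limits hold $\mu$-almost everywhere. Pólya's theorem and bounded convergence finish the proof. ∎

### Proof of the Corollary

By (A6), for each $\epsilon>0$ the number
$$\min\{F(q_\alpha(x)+\epsilon|x)-\alpha,\ \alpha-F(q_\alpha(x)-\epsilon|x)\}$$
is positive. If $e_n(x)$ is smaller than this number, then $|q_{n,\alpha}(\hat b^Tx)-q_\alpha(x)|\le\epsilon$. This gives each mode of convergence. ∎

### Proof of Theorem 4

Both examples have the following form. The vector $X=(V,W)$ is bounded and $E(W|V)=0$. A function $T=T(V)\in\{0,1\}$ satisfies $P(T=1)\le\varepsilon$ and $\kappa=\mathrm{Cov}(T,V)/\mathrm{Var}(V)\ne0$. Given $X$, the response $Y$ is uniform on $[2T,2T+1]$, and the two slices are cut at $3/2$. The model, (LC) and (A4)-(A6) then hold. We do not normalize $V$, so $s_n\to s=\mathrm{Var}(V)^{-1/2}$ at rate $n^{-1/2}$ in probability. Lemma 1 is unaffected.

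With two slices, $\hat b$ is proportional to the least squares slope of $T$ on $X$. Thus
$$\theta_n=\frac1n\sum_{i=1}^n\psi_i+o_P(n^{-1/2}),\qquad\psi=\frac{W\{T-ET-\kappa(V-EV)\}}{\kappa\,EW^2}.\tag{15}$$
The variable $\psi$ is centered, and it has positive variance in both examples.

Write $D^0$ and $D^1$ for $D^{[0,1]}$ and $D^{[2,3]}$. For $\mu$-almost every $x$ with $T(v)=0$, we shall find, almost surely, a subsequence along which
$$D^0(\theta_n,\hat h_n)+\frac{\ln n}n=o\{D^1(\theta_n,\hat h_n)\}.\tag{16}$$
By Lemma 1, the mass that $F_n$ gives to $[2,3]$ then tends to one along this subsequence. The true conditional law is uniform on $[0,1]$, so both conclusions follow.

**Case (i).** We use the following form of the theorem of Nikodym (1927), given by Falconer (1986); see also Mattila (2015, Chapter 11). There is a null set $\mathcal N\subset\mathbb R^2$ such that every point $x$ lies on a line which, apart from $x$, is contained in $\mathcal N$. Such sets are the classical obstruction to differentiating integrals over thin rectangles. By Fubini's theorem, for almost every $x$ this line is not $\{w'=w\}$. It then has an equation $v'-v+t(w'-w)=0$.

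*The sets.* Let $\mathcal R=[0,1]\times[-1,1]$ and $\varepsilon_j=2^{-j}\varepsilon/20$ for $j\ge1$. Cover $\mathcal N$ by an open set of area at most $\varepsilon_j/2$. Take the union of its integer translates in $v$ and their reflections in $w$. This gives an open set $O_j$, periodic in $v$ and symmetric in $w$, with $\mathrm{Leb}(O_j\cap\mathcal R)\le\varepsilon_j$.

Let $E_j(R,\rho)$ be the open periodic set of those $x$ for which some $|t|\le R$ satisfies
$$\iint_{(\mathbb R\times[-1,1])\setminus O_j}Q_\rho\{v'-v+t(w'-w)\}\,dv'dw'<\varepsilon_j^2.$$
For the Nikodym line through $x$, this integral tends to zero with $\rho$ by dominated convergence, because $O_j$ is open. Hence $\mathrm{Leb}(\mathcal R\setminus E_j(R,\rho))\to0$ as $R\to\infty$ and $\rho\to0$.

Choose $\delta_n\sim(h_n/\sqrt n)^{1/2}$ with $1/\delta_n$ an integer. Put $R_n=1/(\delta_n\sqrt n)$ and $\rho_n=h_n/\delta_n$. Since (2) fails, $R_n\to\infty$ and $\rho_n\to0$ along a subsequence. We can therefore choose integers $n_j>2n_{j-1}$ such that
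$$\mathrm{Leb}(\mathcal R\setminus E_j(R_{n_j},\rho_{n_j}))\le\varepsilon_j,\qquad\frac{\ln n_j}{n_j}\le\varepsilon_j^2h_{n_j}.\tag{17}$$

Let $O_j'$ and $E_j'$ be the images of $O_j$ and $E_j(R_{n_j},\rho_{n_j})$ under $(v,w)\mapsto(\delta_{n_j}v,w)$. By periodicity, their areas within $\mathcal R$ are unchanged. For $x\in E_j'$, there is a slope $|t_j(x)|\le n_j^{-1/2}$ with
$$\iint_{\mathcal R\setminus O_j'}Q_{h_{n_j}}\{v'-v+t_j(x)(w'-w)\}\,dv'dw'<\varepsilon_j^2.\tag{18}$$

*The law.* Cut $[0,1]$ into equal cells of length at most $h_{n_j}/j$, and let $B_j$ consist of the first fraction $\varepsilon_j$ of each cell. Put $B=[0,\varepsilon/2]\cup\bigcup_jB_j$ and $T=\mathbb I_{\{V\in B\}}$. Let $X$ be uniform on
$$(B\times[-1,1])\cup\Big(\mathcal R\setminus\bigcup_jO_j'\Big).$$
This set is symmetric in $w$ and has area at least $2-\varepsilon/20$. So $E(W|V)=0$ and $P(T=1)\le\varepsilon$. Also,
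$$E(V\mid T=1)\le\varepsilon/2+1/10<(1-\varepsilon/20)/2\le EV,$$
which gives $\kappa\ne0$. Since $X$ has a density, $\psi\ne0$ almost surely.

*Divergence.* By (15) and the bivariate central limit theorem, the events
$$\{\theta_{n_j}<-n_j^{-1/2},\ \theta_{2n_j}>n_j^{-1/2}\}$$
have a positive limiting probability. By Fatou's lemma and the Hewitt-Savage zero-one law, infinitely many of them occur almost surely. Moreover, $\theta_n$ is a smooth function of a mean of bounded vectors, so $\theta_{n+1}-\theta_n=O(1/n)=o(h_n)$ almost surely.

By (17), almost every $x\in\mathcal R$ has $0<v<1$ and belongs to $E_j'$ for all large $j$. Fix such an $x$. For infinitely many $j$, the sequence $\theta_n$ crosses $t_j(x)$, so some $n\in[n_j,2n_j]$ satisfies $|\theta_n-t_j(x)|\le h_{n_j}$. Regularity gives $\hat h_n\asymp h_{n_j}$. Observations with $T=0$ lie outside $O_j'$, so (4) and (18) yield
$$D^0(\theta_n,\hat h_n)\le C\varepsilon_j^2h_{n_j}.$$

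For each $w'\in[-1,1]$, the kernel is at least $K(r_0)$ on an interval of values $v'$ of length $2r_0\hat h_n$. For large $j$, this interval lies in $[0,1]$, and $B_j$ fills a fraction at least $\varepsilon_j/2$ of it. Thus $D^1(\theta_n,\hat h_n)\ge c\varepsilon_jh_{n_j}$. With (17), this proves (16).

**Case (ii).** By case (i), we may assume that (2) holds. Then $\eta_k$ is bounded and $\sum\eta_k=\infty$.

*The law.* Let $\mathcal I=\{k:\eta_i\le2^{i-k}\eta_k\text{ for all }i\ge k\}$. For each $k$, the maximum of $2^{k-i}\eta_i$ over $i\ge k$ is attained at an element of $\mathcal I$. Hence $\sum_k\eta_k\le2\sum_{i\in\mathcal I}\eta_i$, and the latter series diverges.

Choose $\varepsilon_k\downarrow0$ so slowly that $\varepsilon/k\le\varepsilon_k\le\varepsilon$ and $\sum_{k\in\mathcal I}\varepsilon_k^2\eta_k=\infty$. Put $\pi_k=c\,\varepsilon_k^2\eta_k\mathbb I_{\{k\in\mathcal I\}}$, with $c$ such that $\pi_k\le1/2$ for all $k$. Then
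$$\sum_k\pi_k=\infty,\qquad\sum_{i\ge k}4^{k-i}\pi_i\le C\varepsilon_k^2\eta_k\quad(k\in\mathcal I).\tag{19}$$

Take mutually independent Bernoulli variables $B_k$ with means $\pi_k$, a symmetric sign $S$, and a variable $L\in\{1,2,\dots,\infty\}$ with $P(k\le L<\infty)=\varepsilon_k$. Set
$$V=\sum_{k=1}^L4^{-k}B_k,\qquad T=\mathbb I_{\{L<\infty\}},\qquad W=ST.$$
Infinitely many $B_k$ equal one almost surely. So $T$ is almost surely the indicator that the base-4 expansion of $V$ terminates. We have $E(W|V)=0$, $P(T=1)\le\varepsilon$ and $E(V|T=1)<E(V|T=0)$. Since $V$ is not constant on $\{T=1\}$, $\psi$ has positive variance.

*The points and the sample sizes.* Let $x=(v,0)$, where $v=\sum4^{-k}\beta_k$ with $\beta_k\in\{0,1\}$. Put
$$\mathcal C_k=\{B_i=\beta_i\text{ for all }i<k\},\qquad P_k=P(\mathcal C_k).$$
On $\{T=0\}\setminus\mathcal C_k$, we have $|V-v|\ge\frac83\,4^{-k}$. Apply (5) to the law of $V$ given $T=0$. For almost every $v$ under this law, it gives $P_k\ge c4^{-k}$. In addition, infinitely many $\beta_k$ equal one, all with $k\in\mathcal I$. Fix such a $v$, and restrict $k$ to these indices.

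Let $d_k=\sum_{i\ge k}4^{-i}\beta_i\in[4^{-k},\frac43\,4^{-k}]$. Let $n=n_k$ be the first integer with $h_n\le sd_k$. Regularity gives $h_n=sd_k\{1+O(1/n)\}$, and (2) then gives $n\ge c16^k$. Since $s\ge1$, we also have $n\le N_k$. Thus $a_k=4^k/\sqrt n$ satisfies $\eta_k\le a_k\le C$.

Choose $c_1$ small and then $C_1$ large. By (15) and tightness, the events
$$\{c_1\le\sqrt n\,|\theta_n|\le2c_1,\ \sqrt n\,|s_n-s|\le C_1\},\qquad n=n_k,$$
have probabilities bounded away from zero for large $k$. As in case (i), infinitely many occur almost surely. On these events, for large $k$,
$$\hat h_n=d_k\{1+O(4^{-k}a_k)\},\qquad c_1a_k/2\le|\theta_n|/\hat h_n\le1/4.$$

*Divergence.* Observations with $T=0$ have $W=0$, and those outside $\mathcal C_k$ receive no weight. On $\mathcal C_k$, the argument of the kernel is $(-d_k+\sum_{i\ge k}4^{-i}B_i)/\hat h_n$. Since $K$ is Lipschitz and $K(-1)=0$, (19) gives
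$$D^0(\theta_n,\hat h_n)\le CP_ka_k(4^{-k}+\varepsilon_k^2).$$

With $\theta=\theta_n$ held fixed, consider the event $\mathcal C_k\cap\{B_k=0,\ k\le L<\infty,\ \theta S>0\}$. Its probability is at least $P_k\varepsilon_k/4$. On it, $V-v\in[-d_k,-2d_k/3]$, and the tilt adds $|\theta_n|/\hat h_n$ to the argument of the kernel. For large $k$, that argument lies in $[-1+c_1a_k/4,\,0]$. The lower bound on $K$ yields
$$D^1(\theta_n,\hat h_n)\ge cP_k\varepsilon_ka_k\ge c\,\varepsilon_k/\sqrt n.$$
Hence $D^0/D^1\le C(4^{-k}/\varepsilon_k+\varepsilon_k)\to0$. Finally, $\varepsilon_k\ge\varepsilon/k\ge c/\ln n$, so $\ln n/n=o(D^1)$. This proves (16). ∎
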